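# Superlinear Regret in Network Size for Shortest-Path Routing under Dependent Heavy-Tailed Link States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive routing when only the end-to-end cost of the selected path is observed. Link costs are real-valued and i.i.d. over time, the best path is unique, and every path cost has $q$-th absolute moment at most one for a known $q\in(1,2)$. For heavy-tailed costs, Liu and Zhao obtained a regret linear in the network size and polynomial in time. We ask whether the linear order can be kept when the regret is logarithmic in time. For independent links, we show that it can. For dependent links, it cannot. On a series-parallel network with $m$ links, the coefficient of $\log T$, normalized by the cost gaps, must grow as $m^{q^2/(4(q-1))}$ up to logarithmic factors. This exponent exceeds one for every $q<2$ and is unbounded as $q\to1$. We prove that it is the exact worst-case exponent for series-parallel networks, and that it is within an additive 3 of the worst-case exponent for all acyclic networks. As $q\to1$, it is asymptotically half the exponent guaranteed by existing results on heavy-tailed linear bandits.

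## I. Introduction

A source repeatedly selects a path to a destination and observes the sum of the random link costs on that path. The joint distribution of the link costs is unknown. Performance is measured by regret, the expected excess cost over the best fixed path. We are concerned with how the regret must scale with the size of the network when the costs are heavy-tailed.

### A. Regret Order with Network Size under Heavy Tails

A network with $m$ links may have exponentially many paths, but they span a space of dimension $d\le m$. Liu and Zhao [1] used this to obtain logarithmic regret with a polynomial coefficient for light-tailed costs. For costs with only a $q$-th moment, they obtained an instance-dependent regret $O(dT^{1/q})$. On $d$ parallel links, robust estimators reduce this to $O(d\log T)$ [2], [3]. One may hope for $O(d\log T)$ on every network.

Let $1<q<2$ and $p=q/(q-1)$. Suppose that every path cost has $q$-th absolute moment at most one and that the best path is unique. Let $H_q$ be the best achievable coefficient of $\log T$ after normalizing by the cost gaps (Definition 1). We prove the following worst-case orders.

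| Links and networks | Lower bound on $H_q$ | Upper bound on $H_q$ |
|---|---|---|
| independent, any network | $d$ | $d$ |
| dependent, series-parallel | $m^{pq/4-o(1)}$ | $m^{pq/4+o(1)}$ |
| dependent, acyclic | $m^{pq/4-o(1)}$ | $m^{p/4+3}$ |

Here $pq/4=(p+q)/4=q^2/(4(q-1))$. For $q=3/2$, $4/3$ and $1.1$, it equals $9/8$, $4/3$ and $3.025$. In particular, no polynomial of fixed degree covers all heavy-tailed link models.

The lower bound hides a good path. Its links are perturbed jointly by jumps of all scales. A path that shares a few of these links has a different mean cost, but the difference is visible essentially only through the rarest jumps. The upper bounds for dependent links use a property that general action sets lack: detours on disjoint parts of a path can be combined freely.

### B. Applications

Dependence is natural in the cognitive radio and ad hoc networks that motivated [1], where one interferer can affect many links in the same slot. Our results measure the cost of allowing for it. The distribution on which the lower bound is attained has only one random link. The regret is spent on ruling out dependent alternatives.

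### C. Related Work

Heavy-tailed linear bandits were studied in [4]–[7]. For a finite action set $\mathcal P$, Tajdini, Scarlett and Jamieson [6] gave a minimax upper bound $\tilde O(\sqrt d(\log|\mathcal P|)^{1/p}T^{1/q})$ and a lower bound $\tilde\Omega((d\log|\mathcal P|)^{1/p}T^{1/q})$. Their hard action set is a chain of parallel links, but a noise law is assigned to each action separately. In routing, all path costs must be projections of one random vector. This is the parameter-noise model, studied for bounded costs in [8].

The closest logarithmic bound is $O(d^{p/2}\Delta^{1-p}\log|\mathcal P|\log T)$, due to Zhao, Ito and Li [7], where $\Delta$ is the smallest gap. We reduce the worst-case exponent $p/2$ for every $q<2$ on series-parallel networks, and for $p>12$ on acyclic networks. Unlike [7], our upper bounds also contain the ratio of the largest gap to the smallest. This ratio is one in our lower bound.

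Cohen, Hazan and Koren [9] used correlated links on a chain to prove lower bounds for bounded costs. There, correlation increases the variance of a path. Here the moment of every path is held fixed.

Our construction starts from the classical fact that the location of a projected 1-stable vector need not be linear in the projection [10]; see [11] for a related phenomenon. The empirical characteristic function was used for robust mean estimation in [12]. The weights in Section IV-B are close to the edge and vertex importance weights of [13]. We also use formula balancing [14], [15] and the dyadic decomposition of Rademacher and Menshov.

## II. Problem Statement

Let $G$ be a directed graph with $m$ links, source $s$ and destination $r$. Parallel links are allowed, and every link lies on a simple path from $s$ to $r$. Identify these paths with their incidence vectors, which form a set $\mathcal P\subset\{0,1\}^m$. We assume $|\mathcal P|\ge2$ and write $d=\dim\operatorname{span}\mathcal P$.

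The cost vectors $W(1),W(2),\ldots$ are i.i.d. copies of a random vector $W\in\mathbb R^m$. In slot $t$, a policy selects $x_t\in\mathcal P$ and observes only $x_t\cdot W(t)$. Fix $q\in(1,2)$ and $p=q/(q-1)$, so that $p>2$ and $p+q=pq$.

A distribution is *admissible* if
$$\mathbb E|x\cdot W|^q\le1\qquad\text{for all }x\in\mathcal P \tag{1}$$
and $\theta(x)=\mathbb E[x\cdot W]$ has a unique minimizer $x^*$. Let $\Delta$ and $\bar\Delta$ be the smallest and largest values of $\theta(x)-\theta(x^*)$ over $x\ne x^*$. The policy knows $G$, $q$ and (1), but not the gaps. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\theta(x_t)-\theta(x^*)\big).$$

**Definition 1.** The *network factor* $H_q(G)$ is the infimum of all $H$ for which some policy satisfies
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le H\,\bar\Delta\,\Delta^{-p}$$
under every admissible distribution. The factor $H_q^{\rm ind}(G)$ is defined in the same way, using only distributions with independent links.

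A policy is *uniformly good* if $R(T)=o(T^a)$ for all $a>0$ under every distribution in the class considered. We use the standard change-of-measure bound [16], [17, Ch. 16]. If $\nu$ and $\nu'$ are in the class and have different best paths, then every uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_x\mathbb E_\nu[N_x(T)]\,D(\nu^x\|\nu'^x)\ge1. \tag{2}$$
Here $N_x(T)$ counts the uses of $x$, $\nu^x$ is the law of $x\cdot W$, and $D$ is the Kullback–Leibler divergence.

Throughout, $C$ denotes an absolute constant and $C_q$ a constant depending only on $q$. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

## III. A Lower Bound under Dependent Links

The network $G_L$ has a *bypass* link from $s$ to $r$. In parallel with the bypass is a *chain*, consisting of an entrance link followed by $L$ hops of $L$ parallel links each. Thus $m=L^2+2$. Chain paths are indexed by $z\in\{1,\ldots,L\}^L$.

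**Theorem 1.** *Let $L\ge2$, $k=\lceil p\log_2L\rceil$ and $0<\Delta\le1/12$. There is an admissible distribution on $G_L$ with $\bar\Delta=\Delta$ under which every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{L^{pq/2}}{5(768pk^4)^p}\,\Delta^{1-p}.$$
*Consequently, $H_q(G_L)\ge m^{pq/4}/(C_q\log^{4p}m)$.*

*Proof.* **Step 1: Construction.** By Markov's polynomial inequality, $|P'(0)|\le2k^2\max_{[0,1]}|P|$ for every polynomial $P$ of degree at most $k$. The Hahn–Banach and Riesz theorems give a signed measure $\mu=\mu^+-\mu^-$ on $[0,1]$ with
$$\|\mu\|\le2k^2,\qquad\int\sigma^j\,\mu(d\sigma)=\mathbf 1\{j=1\}\quad(0\le j\le k). \tag{3}$$
Let $\operatorname{sg}=d\mu/d|\mu|\in\{\pm1\}$. Put $\beta=32k^2/L$ and $B=64k^4/L$, so that $\beta\|\mu\|\le B$. Define $\tau$ by
$$pBL^{q/2}\tau^{q-1}=1. \tag{4}$$

Let $\mathbf e_0$ be the unit vector of the entrance link, and $\mathbf e_{j,b}$ that of link $b$ in hop $j$. For a chain path $z$, let $\Pi_z$ be the sum of two measures on $\mathbb R^m$.

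- The first is the image of $\beta|\mu|(d\sigma)\otimes\rho^{-2}\mathbf 1_{(0,\tau]}(\rho)\,d\rho\otimes\mathrm{Unif}\{\pm1\}^L$ under
$$(\sigma,\rho,\varepsilon)\mapsto-\operatorname{sg}(\sigma)\,\rho\Big(\mathbf e_0+\frac{\sqrt\sigma}{2k}\sum_{j=1}^L\varepsilon_j\mathbf e_{j,z_j}\Big).$$
- The second is carried by the points $y\mathbf e_0$ with $\tau/2<|y|\le3\tau/2$, and has density $\tau^{-q-1}$ in $y$.

The measure $\Pi_z$ has bounded support and $\int|w|^2\Pi_z(dw)<\infty$. Hence there is a centered infinitely divisible vector $J_z$ with
$$\mathbb Ee^{i\zeta\cdot J_z}=\exp\int(e^{i\zeta\cdot w}-1-i\zeta\cdot w)\,\Pi_z(dw).$$
With an independent standard Gaussian $\xi$, set
$$W_z=(1+\xi)\mathbf e_0-\frac4L\sum_{j=1}^L\mathbf e_{j,z_j}+J_z.$$
Define $W_0$ in the same way, with both sums over $j$ deleted. The bypass always costs zero.

Fix a chain path $x$, and let $\ell$ be the number of hops in which it agrees with $z$. Put
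$$U=\sum_{j:x_j=z_j}\varepsilon_j,\qquad v=1+\frac{\sqrt\sigma}{2k}U.$$
Then $x\cdot W_z$ has mean $1-4\ell/L$, and its jumps of the first kind are $-\operatorname{sg}(\sigma)\rho v$. Its law depends only on $\ell$, and we call it $P_\ell$. The law of $x\cdot W_0$ is $P_0$.

**Step 2: Moments.** Let $J=x\cdot J_z$, with Lévy measure $\Pi$, and let $J'$ be an independent copy. We have
$$1-\mathbb E\cos u(J-J')\le2\int(1-\cos uy)\,\Pi(dy).$$
The function $|y|^q$ is a constant multiple of $\int_0^\infty(1-\cos uy)u^{-1-q}du$. Together with Jensen's inequality, this gives
$$\mathbb E|J|^q\le\mathbb E|J-J'|^q\le2\int|y|^q\,\Pi(dy).$$
Since $\mathbb E_\varepsilon v^2\le1+L/(4k^2)\le L$, (4) yields
$$\int|y|^q\,\Pi(dy)\le\frac{BL^{q/2}\tau^{q-1}}{q-1}+2\int_{1/2}^{3/2}y^q\,dy\le4.$$
Therefore $\|x\cdot W_z\|_q\le3+1+8=12$ for every $\ell$. The same bound holds for $W_0$.

**Step 3: Paths with $\ell\le k$.** In this case $v\in[1/2,3/2]$ and $\mathbb E_\varepsilon v=1$. For fixed $v$, the image of $\rho^{-2}d\rho$ under $\rho\mapsto\rho v$ has density $vy^{-2}$ on $(0,\tau v]$. The jumps of the first kind thus have intensity
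$$\beta y^{-2}\int\mathbb E_\varepsilon\big[v\,\mathbf 1\{|y|\le\tau v\}\big]\,\mu^\pm(d\sigma), \tag{5}$$
with $\mu^+$ for $y<0$ and $\mu^-$ for $y>0$. For $|y|\le\tau/2$, this does not depend on $\ell$.

The jumps with $|y|>\tau/2$ have total mean
$$M_\ell=-\beta\int\mathbb E_\varepsilon[v\log(2v)]\,\mu(d\sigma),$$
because the jumps of the second kind are symmetric. Expanding the logarithm gives
$$\mathbb E_\varepsilon[v\log(2v)]=\log2+\sum_{j\ge1}\frac{\sigma^j\,\mathbb E(U/2k)^{2j}}{2j(2j-1)}.$$
Integrate against $\mu$ and use (3). The constant and the terms $2\le j\le k$ vanish. The term $j=1$ gives $\ell/(8k^2)$. Since $|U/2k|\le1/2$, the terms $j>k$ total at most $4^{-k}/6$ in absolute value. Hence
$$|M_\ell+4\ell/L|\le\beta4^{-k}/6\le3\cdot2^{-k}. \tag{6}$$

The cost $x\cdot W_z$ is a sum of three independent parts:

1. the compensated jumps with $|y|\le\tau/2$, whose law does not depend on $\ell$;
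2. a Gaussian with variance one and mean $1-4\ell/L-M_\ell$;
3. the sum of the points of a Poisson process on $\tau/2<|y|\le3\tau/2$, with intensity $f_\ell\ge\tau^{-q-1}$.

Compare these with the parts for $\ell=0$, where $M_0=0$. By (6) and $k\ge3$, the Gaussian parts have divergence at most $2^{-k}$. By (5), $|f_0-f_\ell|\le4\beta\|\mu^\pm\|/\tau^2$ on the respective half-lines. The Poisson processes therefore have divergence
$$\int\Big(f_0\log\frac{f_0}{f_\ell}-f_0+f_\ell\Big)\le\int\frac{(f_0-f_\ell)^2}{f_\ell}\le16B^2\tau^{q-2}.$$
By (4) and $p+q=pq$,
$$16B^2\tau^{q-2}=16p^{p-2}B^pL^{q(p-2)/2}\le4K,\qquad K:=(64pk^4)^pL^{-pq/2}.$$
Data processing now gives $D(P_0\|P_\ell)\le4K+2^{-k}$ for $\ell\le k$.

**Step 4: Averaging over the hidden path.** For fixed $x$ and uniformly random $z$,
$$\Pr(\ell>k)\le\binom L{k+1}L^{-k-1}\le2^{-k}\le L^{-p}\le K/2.$$
The divergence $D(P_0\|\frac12P_0+\frac12P_\ell)$ is at most $\log2$. By convexity it is also at most $D(P_0\|P_\ell)$. Its average over $z$ is thus at most $5K$.

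Let $\gamma=(12\Delta)^p$. Under $\nu$, the cost vector is $\gamma^{-1/q}W_0/12$ with probability $\gamma$, and zero otherwise. Under $\nu_z$, it is $\gamma^{-1/q}W_0/12$ or $\gamma^{-1/q}W_z/12$ with probability $\gamma/2$ each, and zero otherwise. All of these distributions satisfy (1) by Step 2.

Under $\nu$, the bypass is best and every chain path has mean $\Delta$. Under $\nu_z$, a chain path has mean $\Delta(1-2\ell/L)$, so $z$ is the unique best path. By convexity, the average of $D(\nu^x\|\nu_z^x)$ over $z$ is at most $5K\gamma$ for each chain path $x$. It is zero for the bypass.

Averaging (2) over $z$ shows that, under $\nu$, the expected number of uses of the chain is at least $(1-o(1))\log T/(5K\gamma)$. Each use adds $\Delta$ to the regret. ∎

The example uses costs of both signs. It can be realized with bounded nonnegative delays if (1) is imposed on the deviation from a known nominal path delay. To see this, replace $W_0$ and $W_z$ by zero when some coordinate exceeds a large threshold in absolute value. The moments do not increase. As the threshold grows, the means converge, and so do the divergences in Step 4, since $D(P\|\frac12P+\frac12P')$ is continuous in total variation. Finally, add a large constant $b$ to each chain link and $(L+1)b$ to the bypass. This shifts all path costs equally.

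## IV. Adaptive Routing Algorithms

All our upper bounds use the policy in Fig. 1. It calls a procedure $\mathrm{EST}(\epsilon,\delta)$ that, with probability at least $1-\delta$, estimates every $\theta(x)$ to within $\epsilon$. We bound regret only and make no claim about computation.

> **Routing policy.** Epoch $j=1,2,\ldots$ lasts $T_j=2^{2^j}$ slots. Until the epoch ends, do the following for $l=1,2,\ldots$
>
> 1. *Exploration.* Run $\mathrm{EST}(2^{-l},2^{-l}/T_j)$ on fresh slots.
> 2. *Exploitation.* If one estimate is below all the others by more than $2^{1-l}$, use that path for the rest of the epoch.

*Fig. 1. The policy used in Theorems 2–4.*

**Lemma 1.** *Suppose that $\mathrm{EST}(\epsilon,\delta)$ uses at most $K\epsilon^{-p}\log(M/\delta)$ slots for all $\epsilon,\delta\le1/2$, where $K,M\ge1$ depend only on $G$ and $q$. Then $\limsup_T R(T)/\log T\le C_qK\bar\Delta\Delta^{-p}$.*

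*Proof.* With probability at least $1-1/T_j$, all estimates in epoch $j$ are accurate. On this event only the best path can be exploited, and exploitation starts no later than the first $l$ with $2^{2-l}<\Delta$. The regret in the epoch is therefore at most
$$\bar\Delta\big(1+C_qK\Delta^{-p}\log(8MT_j/\Delta)\big).$$
There are $O(\log\log T)$ epochs up to time $T$, and their values of $\log T_j$ sum to at most $4\log T$. ∎

### A. Independent Links

For independent links, the phase of the characteristic function is exactly linear in the path. Its bias as a proxy for the mean is therefore not amplified by interpolation.

**Theorem 2.** *Every network satisfies $H_q^{\rm ind}(G)\le C_qd$. The network of $d$ parallel links satisfies $H_q^{\rm ind}(G)\ge(d-1)/2^{p+1}$.*

*Proof.* Let $0<u\le1/2$ and $\phi_x=\mathbb Ee^{iux\cdot W}$. By (1), $|\phi_x-1|\le u$, and the same bound holds at all smaller frequencies. Since $\phi_x$ is a product over links, no link characteristic function vanishes on $[0,u]$. Adding their continuous arguments shows that the principal argument $\arg\phi_x$ is a linear function of $x$.

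We have $|e^{iy}-1-iy|\le2|y|^q$ for real $y$, and $|\log w-(w-1)|\le|w-1|^2$ for $|w-1|\le1/2$. Hence
$$|\arg\phi_x-u\theta(x)|\le3u^q. \tag{7}$$

By the Kiefer–Wolfowitz theorem [17, Ch. 21], there is a distribution $\lambda$ on at most $d^2$ paths such that $z^\top\Sigma^{-1}z\le d$ for all $z\in\mathcal P$. Here $\Sigma=\sum_x\lambda_xxx^\top$ is inverted on $\operatorname{span}\mathcal P$. The coefficients $b_{zx}=\lambda_xz^\top\Sigma^{-1}x$ satisfy
$$\sum_xb_{zx}x=z,\qquad\sum_xb_{zx}^2/\lambda_x\le d,\qquad|b_{zx}|\le d\lambda_x.$$

Use each $x$ in the support $\lceil n\lambda_x\rceil$ times, and let $\hat\phi_x$ be the sample mean of $e^{iux\cdot W}$. Fix a compactly supported $C^2$ function $g:\mathbb C\to\mathbb R$ that equals $\arg$ on $|w-1|\le1/2$. Set $\hat\theta(z)=u^{-1}\sum_xb_{zx}g(\hat\phi_x)$. By linearity of the phase and Taylor's theorem,
$$|u\hat\theta(z)-\arg\phi_z|\le\Big|\sum_xb_{zx}\nabla g(\phi_x)\cdot(\hat\phi_x-\phi_x)\Big|+Cd\sum_x\lambda_x|\hat\phi_x-\phi_x|^2.$$

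Let $M=2|\mathcal P|+5^{2d^2}$ and $\Lambda=\log(M/\delta)$. The first sum consists of independent centered terms, one for each slot. They are bounded by $Cd/n$ and have total variance at most $Cdu^q/n$, because $|e^{iy}-1|^2\le2|y|^q$. By Bernstein's inequality, the sum is at most $C(\sqrt{du^q\Lambda/n}+d\Lambda/n)$ in absolute value, except with probability $2e^{-\Lambda}$.

For the second sum, Hoeffding's inequality shows that each unit linear functional of $(\sqrt{\lambda_x}(\hat\phi_x-\phi_x))_x$ is sub-Gaussian with variance proxy $C/n$. A $1/2$-net in real dimension at most $2d^2$ bounds the sum by $C\Lambda/n$, except with probability $5^{2d^2}e^{-\Lambda}$.

Take $n=\lceil d\Lambda u^{-q}\rceil$. By (7), with probability at least $1-\delta$ all errors are at most $C_0u^{q-1}$, for an absolute constant $C_0\ge2$. Choose $u=(\epsilon/C_0)^{p-1}$. The procedure then uses at most $n+d^2\le C_qd\epsilon^{-p}\Lambda$ slots, and Lemma 1 applies.

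The lower bound is the usual rare-event example [2]. Let one link cost $-\Delta$ and the others zero, with $\Delta\le1/4$. For any other link, consider the alternative in which it costs $-\gamma^{-1/q}$ with probability $\gamma=(2\Delta)^p$ and zero otherwise. That link becomes the best, and the divergence is $-\log(1-\gamma)\le2\gamma$. Apply (2) to each of these $d-1$ alternatives. ∎

### B. Dependent Links in Series-Parallel Networks

A *probing scheme* consists of a random path $X$ and real random weights $(a_z)_{z\in\mathcal P}$, jointly independent of $W$.

**Lemma 2.** *Let $\chi,A\ge1$. Suppose that a probing scheme satisfies*
$$\mathbb Ea_z^2\le\chi,\qquad\big|\mathbb E[a_z\sin(uX\cdot W)]-u\theta(z)\big|\le Au^q$$
*for all $z\in\mathcal P$, all $u>0$ and all admissible distributions. Then $H_q(G)\le C_q\chi A^{p-2}$.*

*Proof.* Take $u=(\epsilon/2A)^{p-1}$. The statistic $a_z\sin(uX\cdot W)/u$ has bias at most $\epsilon/2$. Since $\sin^2y\le|y|^q$, its second moment is at most $\chi u^{q-2}=\chi(2A/\epsilon)^{p-2}$.

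By Chebyshev's inequality, a mean of $C_q\chi A^{p-2}\epsilon^{-p}$ independent copies is within $\epsilon$ of $\theta(z)$ with probability at least $3/4$. The median of $C\log(|\mathcal P|/\delta)$ such means fails with probability at most $\delta/|\mathcal P|$. The same probes serve all $z$, so Lemma 1 applies. ∎

The next lemma expresses the freedom to combine detours.

**Lemma 3.** *Suppose that $x+\sum_{j\in I}y_j\in\mathcal P$ for every $I\subset\{1,\ldots,J\}$. Then, under (1),*
$$\Big\|\Big(\sum_j(y_j\cdot W)^2\Big)^{1/2}\Big\|_q\le3.$$

*Proof.* For any signs $\varepsilon_j$, the vector $\sum_j\varepsilon_jy_j$ is a difference of two paths. Its cost has $L_q$ norm at most 2. Apply Khintchine's inequality $(\sum b_j^2)^{1/2}\le\sqrt2\,\mathbb E_\varepsilon|\sum\varepsilon_jb_j|$ [18], and then Minkowski's inequality. ∎

A network is *series-parallel* if it is built from single links by series and parallel composition.

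**Theorem 3.** *For every $\epsilon>0$, every series-parallel network with $m$ links satisfies $H_q(G)\le C_{q,\epsilon}\,m^{pq/4+\epsilon}$. Moreover, $H_q(G_L)\le C_qm^{pq/4}\log^{p-2}m$.*

*Proof.* A *formula* is a binary tree whose leaves are labeled by links, with repetitions allowed. A leaf represents its unit vector. An internal node represents either the union ($\cup$) or the sumset ($+$) of the sets at its children. We first show that if $\mathcal P$ is represented by a formula with $S$ leaves and depth $h$, then
$$H_q(G)\le C_qS^{pq/4}h^{p-2}. \tag{8}$$

**Probing.** A *selection* follows one child at each union node and both children at each sum node. Let $S_N$ be the number of leaves below node $N$, and use the indices 1 and 2 for the children of $N$. Define a random selection $X_N$ recursively. At a union node, choose child $j$ with probability $S_j/S_N$. At a sum node, select independently in the two children. The probe is the selection at the root.

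Fix a selection representing $z$, and let $z_N$ be its part below a node $N$ that it visits. Define weights at these nodes as follows.

- At a leaf, $a_N=1$.
- At a sum node, $a_N=a_1+a_2-1$.
- At a union node where $z$ follows child $j$, $a_N=(S_N/S_j)a_j$ if $X_N$ follows child $j$, and $a_N=0$ otherwise.

By induction, $\mathbb Ea_N=1$ and $\mathbb Ea_N^2\le S_N$. Let $a_z$ be the weight at the root, so that $\chi=S$.

**Bias.** Condition on $V=uW$, and write $\mathbb E_X$ for expectation over the probe. Put
$$\phi_N=\mathbb E_Xe^{iX_N\cdot V},\qquad E_N=e^{iz_N\cdot V}-\mathbb E_X[a_Ne^{iX_N\cdot V}],\qquad D_N=\mathbb E_X|(X_N-z_N)\cdot V|.$$
At a leaf, $E_N=0$. At a union node, $E_N$ equals the error at the child followed by $z$. At a sum node,
$$E_N=E_1\phi_2+\phi_1E_2+(e^{iz_1\cdot V}-\phi_1)(e^{iz_2\cdot V}-\phi_2),$$
so $|E_N|\le|E_1|+|E_2|+D_1D_2$.

Let $Q_l^2$ be the sum of $D_N^2$ over the visited nodes at depth $l$. The recursion gives $|E_{\rm root}|\le\sum_{l=1}^hQ_l^2$. We also have $|E_{\rm root}|\le1+\mathbb E|a_z|\le2\sqrt S$. Therefore
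$$|E_{\rm root}|\le\sum_l\min\{2\sqrt S,Q_l^2\}\le(2\sqrt S)^{1-q/2}\sum_lQ_l^q.$$

The visited nodes at one depth have disjoint subtrees. Replacing $z_N$ by $X_N$ at any subset of them gives a path. Jensen's inequality and Lemma 3 thus yield $\|Q_l\|_q\le3u$.

Now take imaginary parts and use $|\sin y-y|\le2|y|^q$. The condition of Lemma 2 holds with $A=ChS^{(2-q)/4}$. Since $1+(2-q)(p-2)/4=pq/4$, we obtain (8). The network $G_L$ has a formula with $m$ leaves and depth $O(\log m)$, which proves the second claim.

**Balancing.** A series-parallel network has a formula with $m$ leaves. Following [14], [15], we convert it into one with at most $m^{1+\alpha}$ leaves and depth $O_\alpha(\log m)$, for any $\alpha\in(0,1]$.

Put $\eta=2^{-1/\alpha}$. For $m\ge2$, take a minimal subformula $F$ with more than $(1-\eta)m$ leaves. Its children have $m_1,m_2\le(1-\eta)m$ leaves, and $m_0<\eta m$ leaves lie outside it. Distribute $+$ over $\cup$ along the ancestors of $F$. This rewrites the formula as $(F'+F)\cup F''$, where $F'$ and $F''$ have at most $m_0$ leaves each and either may be absent.

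Recurse on $F'$, $F''$ and the two children of $F$. The number of leaves is at most
$$m_1^{1+\alpha}+m_2^{1+\alpha}+2m_0^{1+\alpha}\le m^\alpha(m_1+m_2+m_0)=m^{1+\alpha}.$$
Each round adds at most three levels and reduces the size by the factor $1-\eta$. Substituting into (8) with $\alpha$ small proves the first claim. ∎

## V. Generalization to Acyclic Networks

The preceding proof needs a small formula. For a general acyclic network, we instead decompose a path into detours at logarithmically many scales. Each detour is probed with a prefix and a suffix drawn from one common random walk.

**Theorem 4.** *Every acyclic network with $m$ links satisfies $H_q(G)\le C_qm^{p/4+3}$.*

*Proof.* **Step 1: The random walk.** Let $f$ maximize $\sum_e\log f_e$ over the convex hull of $\mathcal P$. Differentiating in the direction of a path $x$ gives
$$\sum_{e\in x}1/f_e\le m. \tag{9}$$
Let $f_v$ be the flow through vertex $v$. Consider the walk from $s$ that leaves $v$ by link $e$ with probability $f_e/f_v$. It uses each link $e$ with probability $f_e$.

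A *segment* is a directed path with at least one link. For a segment $\gamma$ from $v$ to $w$, form $X_\gamma\in\mathcal P$ by attaching a prefix and a suffix, drawn independently. The prefix is distributed as the walk up to $v$, given that it visits $v$. The suffix is distributed as the walk started at $w$.

Condition on $V=uW$. Let $F(v)$ and $B(v)$ be the expectations of $e^{iy\cdot V}$ over the prefix $y$ to $v$ and over the suffix $y$ from $v$, respectively. The Markov property gives
$$B(v)=\sum_{e=(v,w)}\frac{f_e}{f_v}e^{iV_e}B(w),\qquad F(w)=\sum_{e=(v,w)}\frac{f_e}{f_w}F(v)e^{iV_e}.$$
Sum the conditional variances over the vertices. By flow conservation,
$$\sum_{e=(v,w)}f_e\,|e^{iV_e}B(w)-B(v)|^2=|B(r)|^2-|B(s)|^2\le1.$$
The analogous bound holds for $F$. Define
$$\kappa(\gamma)=\sum_{e=(v,w)\in\gamma}\Big(|e^{iV_e}B(w)-B(v)|+|F(v)e^{iV_e}-F(w)|\Big).$$
By (9) and the Cauchy–Schwarz inequality,
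$$\kappa(x)\le2\sqrt m\qquad\text{for all }x\in\mathcal P. \tag{10}$$
For $\gamma$ from $v$ to $w$, put $\Phi(\gamma)=\mathbb E_Xe^{iX_\gamma\cdot V}=F(v)e^{i\gamma\cdot V}B(w)$. Telescoping along $\gamma$ gives
$$|\Phi(\gamma)-F(v)B(v)|\le\kappa(\gamma),\qquad|\Phi(\gamma)-F(w)B(w)|\le\kappa(\gamma). \tag{11}$$

**Step 2: Probing.** Number the at most $m+1$ vertices in topological order. For each pair $v<w$ joined by a segment, fix one *reference segment*. Let $\Gamma$ consist of all single links, all reference segments, and all concatenations of two reference segments.

For $\gamma$ from $v$ to $w$, let $\operatorname{sp}(\gamma)=w-v$. At most $w-v$ segments of the last two kinds join $v$ to $w$. Hence
$$Z:=\sum_{\gamma\in\Gamma}1/\operatorname{sp}(\gamma)\le2m^2.$$
The probe draws $\gamma\in\Gamma$ with probability $1/(Z\operatorname{sp}(\gamma))$ and routes on $X_\gamma$.

Fix $z\in\mathcal P$ and let $h=\lceil\log_2m\rceil$. At level 0, the path $z$ is a single piece. To pass to the next level, cut every piece with at least two links into halves that are as equal as possible. At level $h$, all pieces are single links.

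For $0\le l\le h$, obtain $z^l$ by replacing each level-$l$ piece by the reference segment with the same endpoints. Put $z^{h+1}=z$. All of these are paths, by acyclicity. The endpoints of the level-$l$ pieces cut $z^l$ into segments $\gamma^-_{lj}\in\Gamma$, and cut $z^{l+1}$ into segments $\gamma^+_{lj}\in\Gamma$. Define
$$a_z=Z\operatorname{sp}(\gamma)\Big(\mathbf 1\{\gamma=z^0\}+\sum_{l,j}\big(\mathbf 1\{\gamma=\gamma^+_{lj}\}-\mathbf 1\{\gamma=\gamma^-_{lj}\}\big)\Big).$$

The bracket is a signed sum of $2h+3$ indicators, each of a family of segments that partitions a path. The spans in such a family sum to at most $m$. Thus
$$\mathbb Ea_z^2\le(2h+3)^2Zm\le Ch^2m^3. \tag{12}$$
Moreover,
$$\mathbb E_X[a_ze^{iX\cdot V}]=e^{iz^0\cdot V}+\sum_{l=0}^h\mathcal E_l,\qquad\mathcal E_l=\sum_j\big(\Phi(\gamma^+_{lj})-\Phi(\gamma^-_{lj})\big). \tag{13}$$

**Step 3: The bias at one level.** Fix $l$, with $J\le m$ pieces in their order along the path. Put
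$$c_j=\Phi(\gamma^-_{lj}),\qquad b_j=(\gamma^+_{lj}-\gamma^-_{lj})\cdot V.$$
Then $|c_j|\le1$ and $\mathcal E_l=\sum_jc_j(e^{ib_j}-1)$. By (10) and (11),
$$|\mathcal E_l|\le4\sqrt m,\qquad\sum_{j<J}|c_{j+1}-c_j|\le4\sqrt m. \tag{14}$$

Halve $\{1,\ldots,J\}$ repeatedly down to singletons. This gives a tree of at most $2m$ intervals $I$ in at most $2h$ generations. Let $b_I=\sum_{j\in I}b_j$. At the root, let $g_I=c_1-1$. Elsewhere, let $g_I=c_{\min I}-c_{\min I'}$, where $I'$ is the parent of $I$. Then $c_j-1=\sum_{I\ni j}g_I$. Set
$$Q^2=\sum_Ib_I^2,\qquad Y^2=\sum_I|g_I|^2.$$
By the Cauchy–Schwarz inequality, $|\sum_j(c_j-1)b_j|\le QY$. Any subset of the detours at level $l$ can be taken together, so Lemma 3 applies to each generation. This gives $\|Q\|_q\le6hu$.

We bound $Y$ in two ways. First, $g_I$ vanishes at a left child, and at a right child it is bounded by the variation of $c$ within the parent. By (14) and $|g_I|\le2$, we have $Y^2\le Ch\sqrt m$ for every $V$.

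Second, (1) gives $\|c_j-1\|_q\le u$. Hence $\mathbb E|g_I|^2\le2^{2-q}(2u)^q=4u^q$, and $\mathbb EY^2\le8mu^q$. Combining the two bounds,
$$\|Y\|_p\le\big((Ch\sqrt m)^{(p-2)/2}\,8mu^q\big)^{1/p}\le C\sqrt h\,m^{1/4+1/(2p)}u^{q-1}.$$

Now consider $|\mathcal E_l-i\sum_jb_j|$. By Taylor's theorem it is at most $QY+Q^2/2$. By (14) it is also at most $4\sqrt m+Q$. Use the first bound when $Q\le m^{1/4}$ and the second otherwise. In both cases,
$$\Big|\mathcal E_l-i\sum_jb_j\Big|\le QY+5m^{(2-q)/4}Q^q.$$
Since $\sum_jb_j=(z^{l+1}-z^l)\cdot V$, Hölder's inequality gives
$$\mathbb E\big|\mathcal E_l-i(z^{l+1}-z^l)\cdot V\big|\le Ch^2m^{1/4+1/(2p)}u^q.$$

**Step 4: Summing the levels.** Take imaginary parts in (13), sum over $l$, and apply $|\sin y-y|\le2|y|^q$ to the term $z^0$. The condition of Lemma 2 holds with $A=Ch^3m^{1/4+1/(2p)}$. With (12), we obtain
$$H_q(G)\le C_qh^{3p-4}m^{3+p/4-1/p}\le C_qm^{p/4+3}.\qquad∎$$

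## VI. Conclusion

Under a known bound on the $q$-th moment of each path cost, $1<q<2$, logarithmic regret with a network factor linear in $d$ is achievable for independent links. It is not achievable in general for dependent links. The worst-case exponent is exactly $q^2/(4(q-1))$ on series-parallel networks and is $1/(4(q-1))+O(1)$ on acyclic networks.

We have not determined the exact exponent for acyclic networks. It also remains open whether nonnegative link costs allow a smaller exponent when (1) is imposed on the costs themselves rather than on their deviations from a nominal value.
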